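\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\Eff}{Eff}
\DeclareMathOperator{\PEff}{PEff}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Rpos}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{The Bishop-Phelps Theorem and Bishop-Phelps Type Scalarization in Real Fr\'echet Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bishop-Phelps type (seminorm-linear) functions were recently proposed for scalarizing vector optimization problems in non-normable spaces. We determine the Fr\'echet spaces $Y$ in which such functions produce solutions without compactness assumptions. For convex sets, this settles the range of validity of the Bishop-Phelps theorem: it holds for all closed, bounded, convex subsets of $Y$ if and only if $Y^{**}/Y$ admits a continuous norm. Every separable Fr\'echet space violating this condition contains a nonempty, closed, bounded, convex set without support points. For an arbitrary ordering cone with a strictly positive functional, we give a necessary and sufficient condition for every problem with closed, bounded image to have a properly efficient solution. When it holds, these solutions generate the whole upper image. For well-based cones, the condition depends only on the space, and the solutions obtained by Bishop-Phelps type scalarization already generate the upper image.
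\end{abstract}

\section{Introduction}\label{sec:intro}

Vector optimization asks for the minimal values of a map $f:X\to Y$ on a feasible set $\Omega\subseteq X$, where $Y$ is ordered by a convex cone $K$. Many scalarization methods aim at the properly efficient solutions in the sense of Benson \cite{Benson} or Henig \cite{Henig}. In normed spaces there is a large theory of their existence, density and scalarization, see e.g. \cite{BZ}, \cite{DDM}, \cite{GM}, \cite{GMP}, \cite{GRTZ}, \cite{Kas}. However, many natural spaces of functions and random variables are Fr\'echet spaces that cannot be normed.

G\"unther, Khazayel, Strugariu and Tammer \cite{GKST} carried Kasimbeyli's conic scalarization \cite{Kas} over to such spaces by replacing the norm with a seminorm $\psi$. The basic scalar problem of their \textbf{Bishop-Phelps type scalarization method} is
\begin{equation}\label{Pa}\tag{$P^a_\varphi$}
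\begin{cases}
x^*(f(x)-a)+\alpha\,\psi(f(x)-a)\to\min\\
x\in\Omega,
\end{cases}
\end{equation}
where $x^*\in Y^*$, $\alpha\ge0$ and $a\in Y$. Using the separation theorems of \cite{GKT}, they give conditions under which a given properly efficient solution solves \eqref{Pa}. This leaves a prior question open. Does a problem whose image is merely closed and bounded have any such solution, and does it have enough of them? In a Banach space with a well-based cone, existence follows from the lemma for which Bishop and Phelps \cite{BP} introduced their cones. That lemma rests on completeness, and a non-normable Fr\'echet space is not complete under any continuous norm.

For convex sets, this is the old question whether the \textbf{Bishop-Phelps theorem} survives outside Banach spaces. The theorem states that a nonempty, closed, bounded, convex set has a dense set of support functionals, and that its support points are dense in its boundary. It holds in Banach spaces \cite{BP} and, by weak compactness, in reflexive Fr\'echet spaces. Phelps \cite{Phelps} studied extensions to locally convex spaces. Klee \cite{Klee} found an unbounded closed convex proper subset of $\R^\N$ without support points, and Peck \cite{Peck} found bounded ones in countable products of nonreflexive Banach spaces. Incomplete normed spaces were treated by Borwein and Tingley \cite{BT} and Fonf \cite{Fonf}. To our knowledge, the Fr\'echet spaces in which the theorem holds have not been identified.

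In this paper, we answer both questions for every real Fr\'echet space $Y$.
\begin{itemize}
\item The Bishop-Phelps theorem holds in $Y$ if and only if $Y^{**}/Y$ admits a continuous norm, that is, if and only if $Y^{**}/Y$ contains no copy of $\R^\N$ (Theorem \ref{th:BP}).
\item Let $K$ admit a strictly positive continuous functional. Then either the properly efficient solutions of every problem with closed, bounded image generate its upper image $\cl(f[\Omega]+K)$, or some such problem has no properly efficient solution at all. A condition on a single seminorm decides which case occurs (Theorem \ref{th:existence}).
\item For well-based $K$, the first case occurs if and only if, for some continuous seminorm $\psi$, every bounded $\psi$-Cauchy sequence has a convergent subsequence. The upper image is then generated by solutions of problems of type \eqref{Pa} (Theorem \ref{th:scalarization}).
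\end{itemize}
The sufficiency parts adapt the argument of Bishop and Phelps. The main work is in the necessity parts. There we know only that each seminorm fails on some bounded sequence, and we must combine these sequences into one closed set on which all seminorms fail at every point.

The paper proceeds as follows. Section \ref{sec:prelim} introduces determining seminorms and relates them to the bidual. Section \ref{sec:scal} shows how they produce properly efficient solutions. The main Section \ref{sec:main} contains the construction of the counterexamples and the three characterizations, together with a density theorem of Arrow-Barankin-Blackwell type. Section \ref{sec:concl} names two open problems.

\section{Preliminaries}\label{sec:prelim}

In the whole paper, $Y\neq\{0\}$ is a real Fr\'echet space, and its dual $Y^*$ carries the strong topology (uniform convergence on bounded sets). We write $\R_+=[0,\infty)$ and $\Rpos=(0,\infty)$. Fix continuous seminorms $q_1\le q_2\le\dots$ such that the sets $U_n:=\{y\in Y\mid q_n(y)<1\}$ form a base of neighbourhoods of $0$. Every continuous seminorm is then majorized by $q_n$ for all large $n$. Put $U_n^\circ:=\{y^*\in Y^*\mid |y^*|\le q_n\}$. Boundedness always refers to the topology of $Y$, and not to a single seminorm.

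We use the following standard facts about the bidual (see \cite[Ch. 23 and 25]{MV}).
\begin{itemize}
\item The seminorms $q_n(\xi):=\sup\{\xi(y^*)\mid y^*\in U_n^\circ\}$ on $Y^{**}$ extend the given ones and generate the strong topology. The space $Y^{**}$ is a Fr\'echet space, and $Y$ is closed in it.
\item Bounded subsets of $Y$ are relatively $\sigma(Y^{**},Y^*)$-compact in $Y^{**}$. Every $\xi\in Y^{**}$ lies in the $\sigma(Y^{**},Y^*)$-closure of a bounded, convex subset of $Y$.
\end{itemize}
The topology of $Y^{**}/Y$ is given by the seminorms
$$p_n(\xi):=\inf_{y\in Y}q_n(\xi-y).$$
Thus every $\xi\in Y^{**}\setminus Y$ satisfies $p_n(\xi)>0$ for some $n$. The quotient admits a continuous norm if and only if one $n$ serves for all such $\xi$.

We need the following form of Goldstine's lemma.

\begin{lemma}\label{lem:goldstine}
Let $\Phi$ be a linear functional on $Y^{**}$ with $|\Phi|\le q_n$. For any $\xi_1,\dots,\xi_r\in Y^{**}$ and $\varepsilon>0$, there is $y^*\in U_n^\circ$ with $|\xi_i(y^*)-\Phi(\xi_i)|<\varepsilon$ for all $i$.
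\end{lemma}

\begin{proof}
Otherwise, separation in $\R^r$ gives a linear combination $\xi$ of the $\xi_i$ with $\Phi(\xi)>\sup_{y^*\in U_n^\circ}\xi(y^*)=q_n(\xi)$.
\end{proof}

A point $y$ of a convex set $M\subseteq Y$ is a \textbf{support point} if some $y^*\in Y^*\setminus\{0\}$ attains its infimum over $M$ at $y$. It is a \textbf{proper} support point if $y^*$ can be chosen nonconstant on $M$.

Cones contain $0$, and a cone $K$ is nontrivial if $\{0\}\ne K\ne Y$. As in \cite{GKST}, for a convex cone $K$ and a seminorm $\psi$ we put
\begin{align*}
K^\#&:=\{x^*\in Y^*\mid \forall\,k\in K\setminus\{0\}:\ x^*(k)>0\},\\
K^{a\#}(\psi)&:=\{(x^*,\alpha)\in Y^*\times\R_+\mid \forall\,k\in K\setminus\{0\}:\ x^*(k)>\alpha\psi(k)\}.
\end{align*}
The cone $K$ is \textbf{well-based} if $K=\R_+\cdot B$ for a bounded, convex set $B$ with $0\notin\cl B$. It is \textbf{nuclear} in the sense of Isac \cite{Isac} if, for every continuous seminorm $\psi$, there is $z^*\in Y^*$ with $\psi\le z^*$ on $K$. A well-based cone is nuclear and has $K^\#\neq\emptyset$, as one sees by taking $x^*\in Y^*$ with $x^*\ge1$ on $B$.

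For a real topological-linear space $X$, a nonempty set $\Omega\subseteq X$, a map $f:X\to Y$ and a nontrivial convex cone $K\subseteq Y$, consider
\begin{equation}\label{P}\tag{$P$}
\begin{cases}
f(x)\to\min\text{ with respect to }K\\
x\in\Omega.
\end{cases}
\end{equation}
We call $f[\Omega]$ the image of \eqref{P}. Every nonempty subset of $Y$ is the image of some problem. The set $\Eff(\Omega\mid f,K)$ of efficient solutions consists of all $\bar x\in\Omega$ with $(f[\Omega]-f(\bar x))\cap(-K)=\{0\}$.

\begin{definition}[Proper efficiency]
A point $\bar x\in\Omega$ is
\begin{itemize}
\item \textbf{Benson properly efficient} if $\cl\big(\R_+\cdot(f[\Omega]+K-f(\bar x))\big)\cap(-K)=\{0\}$;
\item \textbf{Henig properly efficient} if $\bar x\in\Eff(\Omega\mid f,D)$ for a nontrivial convex cone $D$ with $K\setminus\{0\}\subseteq\intt D$;
\item \textbf{Bishop-Phelps scalarizable} if it solves \eqref{Pa} for $a=f(\bar x)$, some continuous seminorm $\psi$ and some $(x^*,\alpha)\in K^{a\#}(\psi)$.
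\end{itemize}
The corresponding subsets of $\Omega$ are denoted by $\PEff_{Be}$, $\PEff_{He}$ and $\PEff_{BP}$.
\end{definition}

One has
\begin{equation}\label{eq:chain}
\PEff_{BP}\subseteq\PEff_{He}\subseteq\PEff_{Be}.
\end{equation}
For the first inclusion take $D=\{0\}\cup\{y\mid x^*(y)>\alpha\psi(y)\}$. For the second, note that $\R_+\cdot(f[\Omega]+K-f(\bar x))$ misses the open set $-\intt D$. If $f[\Omega]$ is convex, linear separation shows that $\PEff_{He}$ consists of the minimizers over $\Omega$ of the functions $x^*\circ f$ with $x^*\in K^\#$.

We now introduce the notion on which our results are based. For a convex cone $K$ and a continuous seminorm $\psi$, the function $d_\psi(y,K):=\inf_{k\in K}\psi(y-k)$ is sublinear and continuous in $y$.

\begin{definition}[Determining seminorm]
Let $K\subseteq Y$ be a convex cone and $\psi$ a continuous seminorm. A sequence $(y_j)$ in $Y$ is \textbf{$(K,\psi)$-Cauchy} if
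$$\lim_{i\to\infty}\ \sup_{j>i}\ d_\psi(y_i-y_j,K)=0.$$
The seminorm $\psi$ is \textbf{(weakly) $K$-determining} if every bounded $(K,\psi)$-Cauchy sequence has a (weak) cluster point in $Y$. For $K=\{0\}$ these sequences are the bounded $\psi$-Cauchy sequences, and we call $\psi$ \textbf{(weakly) determining}.
\end{definition}

Both properties are preserved when $\psi$ is enlarged or $K$ is made smaller. In particular, if some seminorm has one of them, then so does $q_n$ for all large $n$.

\begin{example}[Determining seminorms]\label{ex:spaces}\leavevmode
\begin{itemize}
\item[a)] The norm of a Banach space is determining. The zero seminorm is determining in a Montel space and weakly determining in a reflexive space.
\item[b)] Suppose that for every $m$ there are $l\in\N$, $\theta\in(0,1)$ and $c>0$ with $q_m\le c\,\psi^\theta q_l^{1-\theta}$. Then bounded $\psi$-Cauchy sequences converge, so $\psi$ is determining. By H\"older's inequality, this applies to the $L^1$-norm on $\bigcap_{p<\infty}L^p[0,1]$. By the Landau-Kolmogorov inequalities, it applies to the $L^p$-norm on $\bigcap_kW^{k,p}(\R^d)$ for $1\le p\le\infty$. For $p\in\{1,\infty\}$, the latter spaces are neither normable nor reflexive.
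\item[c)] The spaces $C(\R)$ and $C(\R)\cap L^1(\R)$ have no weakly determining seminorm. Indeed, the functions $y_j(t):=\max\{0,1-j|t-n-1|\}$ form a bounded sequence, vanish on $[-n,n]$ and tend to $0$ in $L^1$. Their pointwise limit is discontinuous, so they have no weak cluster point. The functions $j\mathbf 1_{[n,n+1/j]}$ give the same conclusion for $L^1_{\rm loc}(\R)$.
\item[d)] For $1<p<\infty$, the space $L^p_{\rm loc}(\R)$ is reflexive but has no determining seminorm. To see this, take bounded sequences in $L^p[n,n+1]$ without cluster points.
\end{itemize}
\end{example}

The existence of a weakly determining seminorm can be read off from the bidual.

\begin{proposition}\label{prop:bidual}
The seminorm $q_n$ is weakly determining if and only if $p_n$ is positive on $Y^{**}\setminus Y$. Hence $Y$ has a weakly determining seminorm if and only if $Y^{**}/Y$ admits a continuous norm.
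\end{proposition}

\begin{proof}
Assume that $p_n$ is positive on $Y^{**}\setminus Y$. A bounded $q_n$-Cauchy sequence $(y_j)$ has a $\sigma(Y^{**},Y^*)$-cluster point $\xi$. As $q_n$ is lower semicontinuous in this topology, $q_n(\xi-y_i)\le\sup_{j>i}q_n(y_j-y_i)\to0$. Thus $p_n(\xi)=0$, and $\xi\in Y$.

Conversely, let $\xi\in Y^{**}\setminus Y$ satisfy $p_n(\xi)=0$. Choose $a_k\in Y$ with $q_n(\xi-a_k)<1/k$, and a bounded, convex set $E\subseteq Y$ whose $\sigma(Y^{**},Y^*)$-closure contains $\xi$. Choose $m$ and $c$ with $p_m(\xi)>c>0$. The Hahn-Banach theorem gives a linear functional $\Phi$ on $Y^{**}$ with $|\Phi|\le p_m\le q_m$ and $\Phi(\xi)>c$. It vanishes on $Y$.

We construct $y_k^*$ and $y_k$ recursively. Given $y_1,\dots,y_{k-1}$, Lemma \ref{lem:goldstine} provides $y_k^*\in U_m^\circ$ with $\xi(y_k^*)>c$ and $|y_k^*(y_i)|<1/k$ for $i<k$. The convex set
$$E_k:=\{y\in E\mid y_i^*(y)>c\text{ for all }i\le k\}$$
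still has $\xi$ in its $\sigma(Y^{**},Y^*)$-closure. It meets $a_k+k^{-1}U_n$. Otherwise, separation would give $y^*\in U_n^\circ$ with $y^*(y-a_k)\ge1/k$ for all $y\in E_k$, and so $q_n(\xi-a_k)\ge1/k$. Take $y_k\in E_k\cap(a_k+k^{-1}U_n)$.

The sequence $(y_k)$ is bounded, and it is $q_n$-Cauchy because $q_n(y_k-\xi)<2/k$. A weak cluster point $z\in Y$ would satisfy $y_k^*(z)\ge c$ for all $k$. It would also lie in the closed linear span of the $y_i$, on which the equicontinuous sequence $(y_k^*)$ tends to $0$ pointwise. Hence there is no such $z$, and $q_n$ is not weakly determining.
\end{proof}

\begin{remark}
The condition in Proposition \ref{prop:bidual} says that the canonical map of $Y$ into the completion of $(Y/\ker q_n,q_n)$ is Tauberian. For operators between Banach spaces, this notion is due to Kalton and Wilansky \cite{KW}, and related characterizations were given by Neidinger and Rosenthal \cite{NR}. The alternating choice of points and functionals follows James \cite{James}. Spaces in which one norm induces the topology of every bounded set, as in Example \ref{ex:spaces} b), are called locally normable, see Terzio\u glu and Vogt \cite{TV}.
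\end{remark}

\section{Scalarization with Determining Seminorms}\label{sec:scal}

The next lemma is the support cone argument of Bishop and Phelps \cite{BP}, with a determining seminorm in place of a complete norm. For $K=\{0\}$, the function $\varphi$ in it is the Bishop-Phelps type function $x^*+\alpha\psi$.

\begin{lemma}\label{lem:minimal}
Let $K\subseteq Y$ be a convex cone, $\psi$ a (weakly) $K$-determining seminorm, and $M\subseteq Y$ a bounded, (weakly) closed set. For $(x^*,\alpha)\in Y^*\times\Rpos$, define
$$\varphi(y):=x^*(y)+\alpha\,d_\psi(-y,K).$$
Then, for any $y_0\in M$, there is $\bar y\in M$ such that $\varphi(\bar y-y_0)\le0$ and $\varphi(y-\bar y)\ge0$ for all $y\in M$.
\end{lemma}

\begin{proof}
For $y\in M$ put $S(y):=\{z\in M\mid\varphi(z-y)\le0\}$. Since $\varphi$ is continuous and sublinear, $S(y)$ is (weakly) closed and contains $y$, and $z\in S(y)$ implies $S(z)\subseteq S(y)$. Starting from $y_0$, choose $y_{j+1}\in S(y_j)$ with
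$$x^*(y_{j+1})\le\inf x^*[S(y_j)]+2^{-j}.$$
For $i<j$ we have $0\le\alpha\,d_\psi(y_i-y_j,K)\le x^*(y_i)-x^*(y_j)$. The sequence $(x^*(y_j))$ is therefore nonincreasing. It is also bounded, so $(y_j)$ is $(K,\psi)$-Cauchy. Let $\bar y$ be a (weak) cluster point. It belongs to every $S(y_j)$.

Suppose that $\varphi(y-\bar y)<0$ for some $y\in M$. Then $x^*(y)<x^*(\bar y)$. On the other hand, $y\in S(y_j)$ for all $j$, so $x^*(\bar y)\le x^*(y_{j+1})\le x^*(y)+2^{-j}$ for all $j$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $K$ be a nontrivial convex cone with $K^\#\ne\emptyset$. Assume that a (weakly) $K$-determining seminorm exists and that $f[\Omega]$ is bounded and (weakly) closed. Then:
\begin{itemize}
\item[$1^\circ$] $f[\Omega]\subseteq\cl(f[\PEff_{He}]+K)$.
\item[$2^\circ$] If $K$ is nuclear, then $f[\Omega]\subseteq\cl(f[\PEff_{BP}]+K)$.
\end{itemize}
\end{proposition}

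\begin{proof}
Put $M:=f[\Omega]$. Fix $y_0\in M$, $x^*\in K^\#$ and $\alpha>\sup x^*[M]-\inf x^*[M]$. For every large $n$, Lemma \ref{lem:minimal} applies with $\psi=q_n$ and yields a point $\bar y=f(\bar x)$. From $\varphi(\bar y-y_0)\le0$ we get $d_{q_n}(y_0-\bar y,K)<1$, that is, $y_0\in\bar y+K+U_n$. It remains to show that $\bar x$ lies in the required solution set.

$1^\circ$ The set $D:=\{0\}\cup\{y\mid\varphi(-y)<0\}$ is a convex cone, and $D\ne Y$ because $x^*\ge0$ on $D$. For $k\in K\setminus\{0\}$ we have $\varphi(-k)=-x^*(k)<0$, so $k\in\intt D$. By Lemma \ref{lem:minimal}, $\bar x\in\Eff(\Omega\mid f,D)$.

$2^\circ$ Choose $z^*\in Y^*$ with $\alpha q_n\le z^*$ on $K$, and put $h(y):=z^*(y)+\alpha\,d_{q_n}(y,K)$. Following \cite[Sec. 2]{GKST}, we symmetrize $h$ to obtain the continuous seminorm $\psi'(y):=\max\{h(y),h(-y)\}$. For $k\in K$ we have $h(k)=z^*(k)\ge0$ and $h(-k)\le-z^*(k)+\alpha q_n(k)\le0$. So $\psi'=z^*$ on $K$, and $(x^*+z^*,1)\in K^{a\#}(\psi')$. Moreover,
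$$(x^*+z^*)(y)+\psi'(y)\ \ge\ x^*(y)+z^*(y)+h(-y)=\varphi(y)\quad\text{for all }y\in Y.$$
The left-hand side is thus nonnegative on $M-\bar y$, which gives $\bar x\in\PEff_{BP}$.
\end{proof}

\section{Support Points and Proper Efficiency in Fr\'echet Spaces}\label{sec:main}

\subsection{Closed sets without supporting cones}

Suppose that each $q_n$ fails to be determining on some bounded sequence. We tilt the $n$-th sequence slightly in a direction $e_n$ and add up small multiples of all the tilted sequences, or of their convex hulls. At every point of the sum one can then move approximately in each direction $-e_n$. Using a separate noncompact block for each seminorm is in the spirit of Peck's example \cite{Peck}. Without a product structure, however, the sum need not be closed, since limits that leave $Y$ in different blocks may cancel. The following selection lemma rules this out.

\begin{lemma}\label{lem:selection}
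Let $Z\subseteq Y$ be a separable subspace. For each $n\in\N$, let $(w^n_j)_j$ be a bounded sequence in $Z$ without weak cluster points in $Y$. After passing to an infinite set of indices $n$ (renumbered increasingly) and to a subsequence of each remaining sequence, one can find equicontinuous sequences $(y^*_{l,k})_k$ in $Y^*$, $l\in\N$, such that:
\begin{itemize}
\item[$1^\circ$] $\lim_k y^*_{l,k}(z)=0$ for all $z\in Z$ and all $l$.
\item[$2^\circ$] The limits $c_{l,n}:=\lim_k\lim_j y^*_{l,k}(w^n_j)$ exist for all $l,n$. They satisfy $c_{l,l}>0$, and $c_{l,n}\ge0$ for $n>l$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\xi_n\in Y^{**}$ be a $\sigma(Y^{**},Y^*)$-cluster point of $(w^n_j)_j$. Then $\xi_n\notin Y$, so $m(n):=\min\{m\mid p_m(\xi_n)>0\}$ is defined. Passing to an infinite set of indices, we may assume that $m(n)$ is strictly increasing or constant. We claim that, possibly after one more such passage, there are linear functionals $\Phi_l$ on $Y^{**}$ with
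$$|\Phi_l|\le p_{m(l)},\qquad\Phi_l(\xi_l)>0,\qquad\Phi_l(\xi_n)\ge0\quad\text{for }n>l.$$

Case 1: $m(n)$ is strictly increasing. The Hahn-Banach theorem gives $\Phi_l$ with the first two properties. For $n>l$ we have $p_{m(l)}(\xi_n)=0$, hence $\Phi_l(\xi_n)=0$.

Case 2: $m(n)=m$ for all $n$. The linear functionals dominated by a multiple of $p_m$ form a Banach space. In it, each set $\{\Phi\mid\Phi(\xi_n)=0\}$ is a proper closed subspace. By Baire's theorem, there is $\Phi$ with $|\Phi|\le p_m$ and $\Phi(\xi_n)\ne0$ for all $n$. Replacing $\Phi$ by $-\Phi$ if necessary, we have $\Phi(\xi_n)>0$ for infinitely many $n$. Keep only these indices and put $\Phi_l:=\Phi$ for all $l$.

This proves the claim. Fix a countable set that contains all $\xi_n$ and a dense subset of $Z$. By Lemma \ref{lem:goldstine}, there is a sequence $(y^*_{l,k})_k$ in $U^\circ_{m(l)}$ that converges to $\Phi_l$ pointwise on this set. Since $\Phi_l$ vanishes on $Y$, equicontinuity gives $1^\circ$. There are only countably many functionals $y^*_{l,k}$. So $(w^n_j)_j$ has a subsequence along which $y^*_{l,k}(w^n_j)\to\xi_n(y^*_{l,k})$ for all $l$ and $k$. Then $c_{l,n}=\Phi_l(\xi_n)$, which gives $2^\circ$.
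\end{proof}

\begin{proposition}\label{prop:construction}
Let $K\subseteq Y$ be a convex cone and $Z_0\subseteq Y$ a separable subspace.
\begin{itemize}
\item[a)] If there is no $K$-determining seminorm, then there are a closed subspace $Z\ne\{0\}$ containing $Z_0$ and a nonempty, closed, bounded set $M\subseteq Z$ such that
\begin{equation}\label{eq:dense}
Z\subseteq\cl\big(\R_+\cdot(M+K-y)\big)\quad\text{for all }y\in M.
\end{equation}
\item[b)] If there is no weakly $K$-determining seminorm, then the same holds with a convex set $M$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: The blocks.} For each $n$, take a bounded $(K,q_n)$-Cauchy sequence $(w^n_j)_j$ that has no cluster point in case a) and no weak cluster point in case b). Let $Z$ be the closed linear span of $Z_0$ and all $w^n_j$. It is separable and nonzero. In case b), apply Lemma \ref{lem:selection}. After the renumbering, the $n$-th sequence is still $(K,q_n)$-Cauchy, because the seminorms increase. Passing to further subsequences in $j$, we may assume in both cases that
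$$d_{q_n}(w^n_i-w^n_j,K)<2^{-i-1}\quad\text{for }i<j.$$
Let $(e_n)$ list each point of a countable dense subset of $Z$ infinitely often, and put $u^n_j:=w^n_j+2^{-j}e_n$. Since $2^{-i}-2^{-j}\ge2^{-i-1}$, we obtain
\begin{equation}\label{eq:tilt}
u^n_i-u^n_j\in\Rpos\cdot(e_n+U_n)+K\quad\text{for }i<j.
\end{equation}
Choose $\varepsilon_n>0$ with $\varepsilon_n\sup_jq_n(u^n_j)\le2^{-n}$. Then
\begin{equation}\label{eq:sum}
\sum_{n=1}^\infty\varepsilon_n\sup_jq_m(u^n_j)<\infty\quad\text{for every }m.
\end{equation}
By \eqref{eq:sum}, all series of vectors below converge in $Z$, and the sets $M$ are bounded.

\emph{Step 2: The set $M$ in case a).} The sequence $(u^n_j)_j$ has no cluster point, so its range is not precompact. Passing to a subsequence, which preserves \eqref{eq:tilt} and \eqref{eq:sum}, we find $r(n)\in\N$ and $\delta_n>0$ with $q_{r(n)}(u^n_i-u^n_j)\ge\delta_n$ for $i\ne j$. Decreasing $\varepsilon_2,\varepsilon_3,\dots$ successively, we arrange that
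$$\varepsilon_n\sup_jq_{r(l)}(u^n_j)\le2^{l-n-2}\,\varepsilon_l\delta_l\quad\text{for }l<n.$$
Let $M$ consist of the points $y_\sigma:=\sum_n\varepsilon_nu^n_{\sigma(n)}$ with $\sigma\in\N^\N$. If $\sigma$ and $\sigma'$ first differ at $l$, then
$$q_{r(l)}(y_\sigma-y_{\sigma'})\ge\varepsilon_l\delta_l-2\sum_{n>l}2^{l-n-2}\varepsilon_l\delta_l=\tfrac12\varepsilon_l\delta_l.$$
Suppose that $(y_{\sigma_i})_i$ converges. This estimate shows, by induction on $l$, that $\sigma_i(l)$ is eventually equal to some $\sigma(l)$. Then $y_{\sigma_i}\to y_\sigma$ by \eqref{eq:sum}. Hence $M$ is closed.

\emph{Step 3: The set $M$ in case b).} For a matrix $\lambda=(\lambda_{n,j})$ with nonnegative entries and row sums at most $1$, put
$$y_\lambda:=\sum_n\varepsilon_n\sum_j\lambda_{n,j}u^n_j.$$
Let $M$ be the convex set of those $y_\lambda$ for which all row sums equal $1$. To show that $M$ is closed, let $\lambda^i$ be such matrices with $y_{\lambda^i}\to y$. Then $y\in Z$. We may assume that $\lambda^i\to\lambda$ entrywise. Let $t_n:=1-\sum_j\lambda_{n,j}\in[0,1]$ be the mass lost in row $n$. For every real sequence $a_j\to a$, we have
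$$\lim_i\sum_j\lambda^i_{n,j}a_j=\sum_j\lambda_{n,j}a_j+t_na,$$
as one sees by writing $a_j=a+(a_j-a)$. Apply this to $a_j=y^*_{l,k}(u^n_j)$, and note that $u^n_j-w^n_j\to0$ as $j\to\infty$. By \eqref{eq:sum} and dominated convergence,
$$y^*_{l,k}(y-y_\lambda)=\sum_n\varepsilon_nt_n\lim_jy^*_{l,k}(w^n_j).$$
Now let $k\to\infty$. The left-hand side tends to $0$ by Lemma \ref{lem:selection} ($1^\circ$). On the right-hand side, equicontinuity and \eqref{eq:sum} again allow dominated convergence. Thus
$$\sum_n\varepsilon_nt_nc_{l,n}=0\quad\text{for every }l.$$
If $l$ were the least index with $t_l>0$, this sum would be positive by Lemma \ref{lem:selection} ($2^\circ$). Hence all $t_n$ vanish, and $y_\lambda\in M$. Probability vectors that converge entrywise to a probability vector converge in $\ell_1$. Together with \eqref{eq:sum}, this gives $y_{\lambda^i}\to y_\lambda$. So $y=y_\lambda\in M$.

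\emph{Step 4: Proof of \eqref{eq:dense}.} Fix $y\in M$ and $n\in\N$. In case a), write $y=y_\sigma$ and increase $\sigma(n)$ by one. In case b), write $y=y_\lambda$, choose $j$ with $\lambda_{n,j}>0$, and move this mass to the entry $(n,j+1)$. In both cases we obtain $y'\in M$ such that $y-y'$ is a positive multiple of some $u^n_j-u^n_{j+1}$. By \eqref{eq:tilt}, $y-y'=t(e_n+v)+k$ with $t>0$, $v\in U_n$ and $k\in K$. Therefore
$$-e_n-v=t^{-1}(y'+k-y)\in\R_+\cdot(M+K-y).$$
This cone thus meets $-e_n+U_n$ for every $n$, and \eqref{eq:dense} follows from the choice of $(e_n)$.
\end{proof}

\subsection{Results for support points and support functionals}

We can now identify the Fr\'echet spaces in which the Bishop-Phelps theorem holds.

\begin{theorem}\label{th:BP}
For a real Fr\'echet space $Y$, the following assertions are equivalent:
\begin{itemize}
\item[$1^\circ$] Every closed, bounded, convex subset of $Y$ with more than one point has a proper support point.
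\item[$2^\circ$] For every nonempty, closed, bounded, convex set $M\subseteq Y$, the functionals attaining their infimum over $M$ are strongly dense in $Y^*$, and the support points of $M$ are dense in $\bd M$.
\item[$3^\circ$] $Y^{**}/Y$ admits a continuous norm.
\item[$4^\circ$] $Y^{**}/Y$ has no subspace isomorphic to $\R^\N$.
\end{itemize}
If $Y$ is separable and these assertions fail, then $Y$ contains a nonempty, closed, bounded, convex set without any support point.
\end{theorem}

\begin{proof}
$3^\circ\Longleftrightarrow4^\circ$ By a theorem of Bessaga and Pe\l czy\'nski \cite{BePe}, a Fr\'echet space admits a continuous norm if and only if it has no subspace isomorphic to $\R^\N$.

$3^\circ\Longrightarrow2^\circ$ By Proposition \ref{prop:bidual}, $q_n$ is weakly determining for all large $n$. Fix such an $n$, a pair $(x^*,\alpha)\in Y^*\times\Rpos$ and $y_0\in M$. Lemma \ref{lem:minimal} with $K=\{0\}$ gives $\bar y\in M$ that satisfies
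\begin{equation}\label{eq:near}
\alpha\,q_n(\bar y-y_0)\le x^*(y_0-\bar y)
\end{equation}
and minimizes the continuous convex function $x^*+\alpha q_n(\cdot-\bar y)$ over $M$. By the sum rule for subdifferentials, there is $z^*\in\alpha U_n^\circ$ such that $x^*+z^*$ attains its infimum over $M$ at $\bar y$. Letting $\alpha\to0$ proves the first density statement.

Now let $y_0\in\bd M$. Choose $z\in(y_0+U_n)\setminus M$ and $x^*\in Y^*$ with $x^*(z)<\inf x^*[M]$. Apply the above with $\alpha:=x^*(y_0-z)>0$. The right-hand side of \eqref{eq:near} is less than $\alpha$, so $\bar y\in y_0+U_n$. Furthermore, $(x^*+z^*)(y_0-z)\ge\alpha-\alpha q_n(y_0-z)>0$. So $x^*+z^*\neq0$, and $\bar y$ is a support point. As $n$ can be taken arbitrarily large, the second statement follows.

$2^\circ\Longrightarrow1^\circ$ The functionals that distinguish two given points of $M$ form a nonempty open subset of $Y^*$. One of them attains its infimum over $M$.

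$1^\circ\Longrightarrow3^\circ$ Suppose that $3^\circ$ fails. By Proposition \ref{prop:bidual}, we can apply Proposition \ref{prop:construction} b) with $K=\{0\}$. By \eqref{eq:dense}, the resulting set $M$ has more than one point. A functional attaining its infimum over $M$ is nonnegative on $Z$, again by \eqref{eq:dense}, and so it vanishes on $Z\supseteq M$. Hence $1^\circ$ fails. If $Y$ is separable, take $Z_0=Y$. Then only the zero functional attains its infimum over $M$.
\end{proof}

\begin{remark}
For a product $Y=\prod_nY_n$ of Banach spaces, one has $Y^{**}/Y=\prod_n(Y_n^{**}/Y_n)$. So $3^\circ$ fails exactly when infinitely many factors are nonreflexive, which is the setting of Peck \cite{Peck}. Products are not the only obstruction. The space $C(\R)\cap L^1(\R)$ has a continuous norm and therefore contains no infinite product of nonzero spaces. Yet it contains a supportless set by Example \ref{ex:spaces} c). On the positive side, the Bishop-Phelps theorem holds in the non-normable, nonreflexive spaces of Example \ref{ex:spaces} b).
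\end{remark}

\subsection{Results for proper efficiency in the senses of Benson and Henig}

A Henig properly efficient solution can exist only if $K^\#\neq\emptyset$, as one sees by separating $0$ from $\intt D$. Under this sole assumption, we obtain the following characterization.

\begin{theorem}\label{th:existence}
Let $K\subseteq Y$ be a nontrivial convex cone with $K^\#\ne\emptyset$. The following assertions are equivalent:
\begin{itemize}
\item[$1^\circ$] Every problem \eqref{P} with closed, bounded image has a Benson properly efficient solution.
\item[$2^\circ$] Every such problem satisfies $\cl(f[\Omega]+K)=\cl(f[\PEff_{He}]+K)$.
\item[$3^\circ$] There is a $K$-determining seminorm.
\end{itemize}
The equivalence remains true if $1^\circ$ and $2^\circ$ are restricted to convex images and $3^\circ$ asks for a weakly $K$-determining seminorm.
\end{theorem}

\begin{proof}
The implication $3^\circ\Longrightarrow2^\circ$ follows from Proposition \ref{prop:upper} ($1^\circ$), since closed convex sets are weakly closed. The implication $2^\circ\Longrightarrow1^\circ$ follows from \eqref{eq:chain}. If $3^\circ$ fails, take $e\in K\setminus\{0\}$ and apply Proposition \ref{prop:construction} with $Z_0=\R e$. By \eqref{eq:dense}, $-e\in\cl(\R_+\cdot(M+K-y))$ for all $y\in M$. So a problem with image $M$ has no Benson properly efficient solution.
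\end{proof}

In a Banach space, $3^\circ$ becomes a regularity property of the cone.

\begin{corollary}\label{cor:banach}
Let $Y$ be a Banach space and $K$ as in Theorem \ref{th:existence}. The assertions of that theorem (respectively, of its convex version) hold if and only if every bounded sequence $(y_j)$ with $y_j-y_{j+1}\in K$ for all $j$ has a cluster point (respectively, a weak cluster point).
\end{corollary}

\begin{proof}
Such sequences are $(K,\psi)$-Cauchy for every $\psi$, which gives the necessity. Conversely, a bounded $(K,\|\cdot\|)$-Cauchy sequence has a subsequence with $y_j-y_{j+1}=k_j+v_j$, where $k_j\in K$ and $\sum_j\|v_j\|<\infty$. The bounded sequence $z_j:=y_j-\sum_{i\ge j}v_i$ satisfies $z_j-z_{j+1}=k_j$, and it has the same (weak) cluster points as this subsequence. So the norm is (weakly) $K$-determining.
\end{proof}

\begin{remark}
By monotone convergence, Corollary \ref{cor:banach} applies to the natural cone of $L^p[0,1]$ for $1\le p<\infty$, although this cone is not well-based for $p>1$. The existence theorems of Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM} allow incomplete normed spaces and some unbounded sets. They assume, however, weak compactness of the set or of a section, and a separation property that forces a bounded base. For optimality with respect to improvement sets, see \cite{Improvement}.

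In locally convex spaces, efficient points of closed, bounded sets are provided by Isac's theory of nuclear cones \cite{Isac} and by minimal point theorems, see \cite{GRTZ}, \cite{Hamel}. These results use a whole family of seminorms, or the gauge of a bounded set. The cones they produce need not have interior points, so they do not yield proper efficiency. Theorem \ref{th:existence} shows exactly when this gap can be closed for all closed, bounded sets.
\end{remark}

\subsection{Results for Bishop-Phelps type scalarization}

For nuclear cones, and in particular for well-based ones, the answer does not depend on the cone.

\begin{theorem}\label{th:scalarization}
Let $K\subseteq Y$ be a nontrivial, nuclear, convex cone with $K^\#\ne\emptyset$. The following assertions are equivalent:
\begin{itemize}
\item[$1^\circ$] Every problem \eqref{P} with closed, bounded image has a Benson properly efficient solution.
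\item[$2^\circ$] Every such problem satisfies $\cl(f[\Omega]+K)=\cl(f[\PEff_{BP}]+K)$.
\item[$3^\circ$] $Y$ has a determining seminorm.
\end{itemize}
When restricted to convex images, $1^\circ$ and $2^\circ$ are both equivalent to the existence of a continuous norm on $Y^{**}/Y$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:bidual}, the last condition means that $Y$ has a weakly determining seminorm. We can therefore treat both versions together.

If $1^\circ$ holds, Theorem \ref{th:existence} gives a (weakly) $K$-determining seminorm. It is (weakly) determining, which is $3^\circ$, and Proposition \ref{prop:upper} ($2^\circ$) yields $2^\circ$. The implication $2^\circ\Longrightarrow1^\circ$ follows from \eqref{eq:chain}.

Finally, let $\psi$ be (weakly) determining. Take $x^*\in K^\#$ and $z^*\in Y^*$ with $\psi\le z^*$ on $K$, so that $(x^*+z^*,1)\in K^{a\#}(\psi)$. Lemma \ref{lem:minimal}, applied with this pair and the cone $\{0\}$, shows that $\PEff_{BP}\ne\emptyset$. By \eqref{eq:chain}, $1^\circ$ holds.
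\end{proof}

The same conditions govern density in the sense of Arrow, Barankin and Blackwell \cite{ABB}.

\begin{corollary}\label{cor:ABB}
Let $K=\R_+\cdot B$ for a nonempty, compact, convex set $B$ with $0\notin B$. Then
$$f[\Eff(\Omega\mid f,K)]\subseteq\cl f[\PEff_{BP}]$$
holds for all problems with closed, bounded image if and only if $Y$ has a determining seminorm. If $B$ is only assumed to be weakly compact, the inclusion holds for all problems with closed, bounded, convex image if and only if $Y^{**}/Y$ admits a continuous norm.
\end{corollary}

\begin{proof}
Put $M:=f[\Omega]$ and choose $x^*\in Y^*$ with $x^*\ge1$ on $B$. Every $k\in K$ lies in $[0,x^*(k)]\cdot B$. So each bounded subset of $K$ lies in a (weakly) compact set $[0,t]\cdot B\subseteq K$. In particular, the sections $M\cap(y-K)$, $y\in M$, are (weakly) compact, and a minimizer of $x^*$ over a section is efficient. Hence the inclusion implies $\PEff_{BP}\neq\emptyset$, and the necessity follows from Theorem \ref{th:scalarization}.

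For the sufficiency, let $y_0$ be an efficient value. By Theorem \ref{th:scalarization}, $y_j+k_j\to y_0$ for some $y_j\in f[\PEff_{BP}]$ and $k_j\in K$. The sequence $(k_j)$ is bounded, so it lies in a (weakly) compact subset of $K$. Each of its (weak) cluster points $k$ satisfies $y_0-k\in M$, and so $k=0$. It follows that $x^*(k_j)\to0$. As $B$ is bounded, $k_j\to0$, and thus $y_j\to y_0$.
\end{proof}

By Example \ref{ex:spaces} c) and Theorem \ref{th:existence}, for every nontrivial convex cone with $K^\#\ne\emptyset$ in $C(\R)$ or $L^1_{\rm loc}(\R)$, some problem with closed, bounded, convex image has no properly efficient solution. In $L^2_{\rm loc}(\R)$ with a well-based cone, this happens for a nonconvex image but for no convex one. Our last example shows that leaving the Banach setting can also help.

\begin{example}
Let $K$ be a nontrivial, closed, convex cone in a Banach space, and put $M:=\{y\in K\mid\|y\|=1\}$. Suppose that $\bar y\in M$ is Bishop-Phelps scalarizable by means of $(x^*,\alpha)\in K^{a\#}(\psi)$. For $y\in M$ we then have
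$$0\le x^*(y-\bar y)+\alpha\psi(y-\bar y)\le2x^*(y)-\big(x^*(\bar y)-\alpha\psi(\bar y)\big).$$
So $\inf x^*[M]>0$, and $K$ is well-based. For the natural cone of $L^p[0,1]$ with $1<p<\infty$, the method therefore finds no point of $M$, whichever seminorm is used.

Now take $Y=\bigcap_{p<\infty}L^p[0,1]$ with its natural cone $K$, which is not well-based either. The norm $\psi=\|\cdot\|_1$ is determining. For $x^*(y):=\int_0^1y$ and $0<\alpha<1$, we have $(x^*,\alpha)\in K^{a\#}(\psi)$. Given a closed, bounded set $M\subseteq Y$ and $y_0\in M$, Lemma \ref{lem:minimal} with the cone $\{0\}$ yields a scalarizable point $\bar y_\alpha\in M$ such that $z_\alpha:=y_0-\bar y_\alpha$ satisfies $\alpha\|z_\alpha\|_1\le x^*(z_\alpha)$. This means $2\|z_\alpha^-\|_1\le(1-\alpha)\|z_\alpha\|_1$. By H\"older's inequality and the boundedness of $M$, we get $z_\alpha^-\to0$ in $Y$ as $\alpha\to1$, that is, $\bar y_\alpha+z_\alpha^+\to y_0$. Thus one norm and one functional recover the upper image of every closed, bounded set in this space.
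\end{example}

\section{Conclusions}\label{sec:concl}

A Bishop-Phelps type function involves only one seminorm. Our results show that in a Fr\'echet space nothing is lost by this restriction, as far as support points and well-based cones are concerned. Either one seminorm detects enough compactness for the Bishop-Phelps argument to work on all closed, bounded sets, or there is such a set that has no properly efficient point at all. For convex sets, the dividing line is the existence of a continuous norm on $Y^{**}/Y$. For a general cone with $K^\#\ne\emptyset$, the same alternative holds with $K$-determining seminorms.

Two problems remain open. First, Proposition \ref{prop:construction} uses one block for each seminorm and thus depends on metrizability. We do not know which complete non-metrizable spaces, for instance which complete (DF)-spaces, satisfy the Bishop-Phelps theorem. Second, for non-nuclear cones in non-normable spaces, Theorem \ref{th:existence} characterizes the existence of properly efficient solutions, but we have no corresponding characterization for Bishop-Phelps scalarizable ones.

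\end{document}
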